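# Linear, Softmax, or ReLU: A Trichotomy for Attention with Tame Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax heads of dimension two are both fast to evaluate and able to simulate a computer (Tzamos et al., 2026). We determine which other activations share this property by classifying them in every fixed head dimension. A head weights each key by $f(\langle q,k\rangle+c)$, where the query supplies $q$ and a bias $c$. We work with $N$ tokens, $O(\log N)$-bit inputs and inverse-polynomial error. The activation $f$ may be any *tame* function: piecewise smooth, efficiently computable, of polynomial or exponential growth, and o-minimal, as every finite exp–log formula is.

First, up to an overhead of $N^\gamma$ for any $\gamma>0$, there are only three kinds of head. Polynomials give linear attention. Smooth activations of exponential growth simulate softmax, and softmax evaluated to $N^\gamma$ bits simulates them. Every other activation is equivalent to ReLU and to exact halfspace range searching. All of these reductions preserve the head dimension. Second, if Hopcroft's problem has no almost-linear algorithm, then 2D heads are both almost-linear and universal exactly when $f$ is smooth and grows exponentially. Third, under the same assumption, sparsemax and entmax are polynomially slower than softmax in two dimensions.

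## 1 Introduction

Many proposals for efficient sequence models replace the exponential in attention by another function. Polynomials give linear attention (Katharopoulos et al., 2020; Kacham et al., 2024), which is fast but keeps only a small summary of the past. ReLU attention (Wortsman et al., 2023), sigmoid attention (Ramapuram et al., 2025) and sparsemax (Martins and Astudillo, 2016) retain the past and look simpler than softmax.

Tzamos et al. (2026) asked whether speed must be paid for with expressivity, and found a design that has both. Their 2D softmax heads run in polylogarithmic time per token and can simulate a RAM. Huang and Chen (2026) give near-linear batch algorithms up to dimension three. Both algorithms rely on the exponential, which lets them discard keys far below the maximum score. Is softmax one of many such designs? Could another activation remain fast in higher dimensions?

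We answer these questions for all tame activations, at logarithmic precision and for heads with a query-dependent bias. The bias does not affect normalized softmax. Precise definitions are in §2.

**Result 1: There are three kinds of attention.** In every fixed dimension, each tame activation behaves like linear attention, softmax or ReLU, up to a factor $N^\gamma$ (Theorem 2.3). A non-polynomial activation behaves like softmax if it is infinitely differentiable and grows exponentially; one direction of this equivalence evaluates softmax to $N^\gamma$ bits. Otherwise it behaves like ReLU and can simulate every other tame activation. In particular, **no non-polynomial tame activation has a better running-time exponent than softmax, in any fixed dimension**. This result is unconditional.

**Result 2: Where speed and universality coexist.** Assume that detecting an incidence between $N$ integer points and $N$ lines takes polynomially more than linear time. Then, in dimensions two and three, exactly the softmax class has both an almost-linear batch algorithm and the ability to simulate a RAM. In dimension one, exactly the ReLU class has both. In dimension five or more, no class does (Corollary 3.6). Without any assumption, we show that the low-rank block decompositions behind fast 2D softmax do not exist for the ReLU class.

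**Application: Sparsity slows attention down.** At inverse-polynomial error, sparsemax and $\alpha$-entmax for every rational $\alpha>1$ have the same running-time exponent as halfspace range searching (Theorem 4.1). Under the assumption above, replacing softmax by any of them destroys almost-linear 2D attention.

## 2 Three Classes of Attention

An **$f$-head** of dimension $d$ stores pairs $(k_j,v_j)\in\mathbb R^d\times[-1,1]^{O(1)}$. A query $(q,c)\in\mathbb R^d\times\mathbb R$ defines

$$s_j=\langle q,k_j\rangle+c,\qquad Y=\sum_j f(s_j)\,v_j,\qquad Z=\sum_j|f(s_j)|.$$

The head must return $Y$, in floating point, with error at most $\varepsilon(1+Z)$ per coordinate. An instance has $N$ insertions and queries. They are interleaved in the *online* setting. In the *batch* setting, all insertions come first and the queries are given together.

We use **logarithmic precision**: inputs are fixed-point numbers with $C\log N$ bits, and $\varepsilon=N^{-C}$. An algorithm with a given running-time exponent must attain it for every constant $C$.

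For $f\ge0$, an all-ones value channel gives $Z$. This yields the normalized output $Y/Z$ whenever $Z\ge N^{-O(1)}$, which for softmax can always be arranged through the bias. Conversely, an algorithm that returns only $Y/Z$ yields one for $Y$ with the same exponent (Appendix B.4).

We call $f=\exp$ *softmax* and $f(x)=\mathbf 1[x\ge0]$ the *step*. After rounding, a step head returns the exact sum of the values in a halfspace. This is the problem of **halfspace range searching**.

**Definition 2.1 (Tame activation).** A function $f:\mathbb R\to\mathbb R$ is *tame* if the following hold.

1. It is $C^\infty$ outside a finite set of breakpoints. At each breakpoint it has finite one-sided limits and equals one of them.
2. It is definable in an o-minimal expansion of the real field.
3. It is polynomially bounded or *exponential*. The latter means that, for some $\sigma,K>0$, we have $|f(x)|\le e^{|x|^K}$ for all large $|x|$, and $|f(x)|\ge e^{|x|^\sigma}$ near at least one of $\pm\infty$.
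4. For dyadic $x$, one can compute $f(x)$ with error $2^{-b}(1+|f(x)|)$ in time polynomial in $b$ and the length of $x$. The breakpoints can be computed to $b$ bits in time $\mathrm{poly}(b)$.

Condition 2 holds for every finite formula built from arithmetic, roots, $\max$, $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ (Speissegger, 1999). We use it only through the monotonicity theorem (van den Dries, 1998). Any function of one variable defined from $f$ by arithmetic, rational powers, derivatives and suprema is monotone and of constant sign near $\pm\infty$ and on either side of each point.

**Definition 2.2 (Simulation).** An activation $g$ *simulates* $f$ if, for every $C$ and $\gamma>0$, an $f$-head can be implemented using one $g$-head at logarithmic precision as follows.

- The $g$-head stores **the same keys**. Its values are $(v_j,1)$ times the monomials in $k_j$ up to a constant degree, rescaled.
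- Each $f$-query makes $O(N^\gamma)$ queries to it, in $O(\log N)$ adaptive rounds.
- The extra time per operation and the extra memory are $O(N^\gamma)$.

*High-precision* $g$ simulates $f$ if the same holds when the $g$-head is asked for error $2^{-O(N^\gamma)}$.

Simulation is transitive, and it transfers running-time exponents in both settings. High-precision simulation transfers the exponent of any algorithm whose cost is polynomial in $\log(1/\varepsilon)$. The algorithms of Gupta et al. (2026), Tzamos et al. (2026) and Huang and Chen (2026) all have this property.

**Theorem 2.3 (Trichotomy; proof: Appendix A).** *Fix $d\ge1$. Every tame $f$ lies in exactly one of the following classes.*

1. ***Linear class:*** *$f$ is a polynomial. Its head is determined by $O(1)$ running sums.*
2. ***Softmax class:*** *$f$ is $C^\infty$ on $\mathbb R$ and exponential. Then $f$ simulates softmax, and high-precision softmax simulates $f$.*
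3. ***ReLU class:*** *all remaining $f$. Then $f$ and the step simulate each other, and $f$ simulates every tame activation.*

*For $d\ge2$ the classes are distinct: no polynomial simulates softmax, and softmax does not simulate ReLU even at high precision.*

Table 1: Examples.

| Class | Activations |
|---|---|
| Linear | $x$, $x^4$, $1+x+x^2/2$ |
| Softmax | $e^x$, $\cosh x$, $e^{x^2}$, $x^2e^x$, $e^x+1/(1+x^2)$ |
| ReLU | ReLU and its positive rational powers, ELU, GELU, SiLU, softplus, sigmoid, $e^{-x^2}$, $\max(e^x-1,0)$, soft-capped softmax $e^{50\tanh(x/50)}$ |

*Proof sketch.* The dividing line is a real version of Cauchy's estimate:

$$r^p\,|f^{(p)}(x)|\le C_p\Big(1+\sup_{[x-r,\,x+r]}|f|\Big).\tag{1}$$

In the first two classes it holds for all $p$, $x$ and $r>0$. In the third it cannot. Either a derivative fails to exist, or letting $r\to\infty$ would force $f$ to be a polynomial.

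**Softmax at many temperatures.** Under (1), the weights vary rapidly only near the largest and smallest scores. We split them into dyadic ranges of the gap $u$ from an extreme score. The piece at scale $L$ is close to a polynomial in $e^{-u/L}$, and each monomial is one softmax query.

**From a bump to a step.** ReLU and sigmoid give a step by rescaling and differencing. This does not work for $e^{-x^2}$ or $\sqrt{|x|}$. We first use finite differences to extract a localized bump $h$. Its shape is unknown, its height may be polynomially small, and its integral may vanish. Its autocorrelation nevertheless has a positivity property, which gives an integral formula for $\operatorname{sign}(x)$ in terms of dilated and translated copies of $h$. We can make $h$ as smooth as we like without worsening the exponent in its height. A quadrature rule with $N^\gamma$ nodes then reaches any inverse-polynomial error. □

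## 3 Efficient and Universal Heads

### 3.1 Running Time

A head is **efficient** if it has a batch algorithm with running time $O(N^{1+\gamma})$ for every $\gamma>0$. Our lower bounds use a weak form of the presumed hardness of Hopcroft's problem, for which Chan and Zheng (2022) give an $O(N^{4/3})$ algorithm.

**Hypothesis 3.1 (Hopcroft).** For some $C,\delta>0$, no randomized $O(N^{1+\delta})$-time algorithm decides whether one of $N$ planar points lies on one of $N$ lines, when all coordinates and coefficients are integers bounded by $N^C$.

**Theorem 3.2 (Running time; proof: Appendix B.1).** *Let $f$ be tame and $\gamma>0$.*

1. *In the softmax class, $N$ operations take $O(N^{1+\gamma})$ real-arithmetic steps online for $d\le2$. For $d\ge2$ they take expected time $O(N^{2-2/(\lfloor d/2\rfloor+1)+\gamma})$ in batch.*
2. *In the ReLU class, they take time $O(N^{1+\gamma})$ online for $d=1$, and $O(N^{2-2/(d+1)+\gamma})$ in batch for every $d$.*
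3. *Under Hypothesis 3.1, the ReLU class is not efficient for $d\ge2$, and the softmax class is not efficient for $d\ge5$.*

For algorithms built from low-rank blocks, the 2D lower bound needs no hypothesis. Say that the matrix of query–key weights has *block cost* at most $t$ if it can be partitioned into combinatorial rectangles such that:

- every row and every column meets at most $t$ rectangles;
- every rectangle agrees with a matrix of rank at most $t$, up to entrywise error $\varepsilon(1+Z)$, where $Z$ is that of the entry's row.

The canonical subsets and Taylor moments of Tzamos et al. give 2D softmax polylogarithmic block cost.

**Proposition 3.3 (Block cost; proof: Appendix B.2).** *For every $f$ in the ReLU class, there are 2D instances at logarithmic precision with block cost $N^{\Omega(1)}$.*

### 3.2 Universality

The following model isolates the role of attention as the memory of an autoregressive computation.

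**Definition 3.4 (Attention machine).** An attention machine with horizon $N$ consists of $O(1)$ $f$-heads at logarithmic precision and a deterministic controller. The controller keeps $O(\log N)$ bits between operations, spends polylogarithmic time on each, and reads the input once from left to right. It may use $O(1)$ word-sized constants that depend on $N$. It must be correct for all head answers within the allowed error.

The heads are **universal** if such machines can simulate any word RAM with $O(\log N)$-bit words, using $O(1)$ head operations per step.

**Theorem 3.5 (Universality; proof: Appendix B.2).** *The ReLU class is universal for $d\ge1$, and the softmax class is universal for $d\ge2$. In all other tame cases, no attention machine with horizon $n^{O(1)}$ can read $n$ bits followed by an index and return the indexed bit.*

Together, Theorems 2.3, 3.2 and 3.5 give the following classification.

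**Corollary 3.6 (Efficient and universal heads).** *Assume Hypothesis 3.1, and let $f$ be tame and $d\ne4$. Then $f$-heads of dimension $d$ are efficient and universal if and only if*

- *$d\in\{2,3\}$ and $f$ is in the softmax class, or*
- *$d=1$ and $f$ is in the ReLU class.*

*For $d=4$, only the softmax class can qualify.*

**Heads without a bias.** The bias matters: a bias-free 2D ReLU head only needs its keys sorted by angle. However, a bias-free head of dimension $d+1$ contains a biased head of dimension $d$. Our upper bounds therefore hold unchanged for bias-free heads, and our lower bounds hold one dimension higher. In particular, under Hypothesis 3.1, a bias-free 3D head is efficient exactly when its tame activation lies in the linear or softmax class.

## 4 Sparse Attention

For $\alpha>1$, put $\nu=1/(\alpha-1)$. Up to rescaling the query, $\alpha$-entmax attention (Peters et al., 2019) returns $\sum_j(\langle q,k_j\rangle-\tau)_+^\nu\,v_j$, where $\tau$ makes the weights sum to one. Sparsemax is the case $\alpha=2$. Like softmax, these rules are unaffected by a bias.

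**Theorem 4.1 (Entmax; proof: Appendix B.3).** *Fix $d$ and a rational $\alpha>1$. At logarithmic precision, $\alpha$-entmax attention has the same optimal running-time exponent as halfspace range searching in dimension $d$. Under Hypothesis 3.1, it is not efficient for $d\ge2$.*

A softmax algorithm may place its cutoff wherever the weights are negligible. Entmax fixes the cutoff at one hyperplane, and changing the temperature moves that hyperplane through the keys.

## 5 Related Work

**Complexity of attention.** Alman and Song (2023) use polynomial approximation for softmax with small entries. Gupta et al. (2026) reduce softmax with large entries to halfspace sums of moments, and Proposition A.2 extends their argument to all tame activations. Tzamos et al. (2026) and Huang and Chen (2026) avoid general range searching for softmax. Huang and Chen also interpolate between temperatures, an idea related to Proposition A.3. Chen et al. (2025) accelerate ReLU attention by halfspace reporting.

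These works treat particular activations. The closest classification we know is that of Alman et al. (2020), which relates the hardness of distance kernels in growing dimension to their polynomial approximability. Our reductions preserve a fixed dimension, which lets them tell softmax and ReLU apart. The lift from Hopcroft's problem to dimension five is due to Erickson (1996).

**Activations and approximation.** Leshno et al. (1993) show that non-polynomial activations give dense families of shallow networks. Theorem 2.3 finds two distinct classes among them when the cost of simulation is counted. Our proof uses classical tools:

- derivative bounds from monotonicity, as in Yomdin–Gromov parametrizations (see Pila and Wilkie, 2006);
- direct and inverse approximation theorems (DeVore and Lorentz, 1993);
- the reproducing formula of Calderón (1964), whose relatives also underlie ridgelets (Candès, 1999).

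**Memory and recall.** The parabolic keys used for 2D lookup are those of Tzamos et al. (2026). That a small state prevents recall is a standard argument (Arora et al., 2024).

## 6 Limitations

Our lower bounds concern inverse-polynomial error and say nothing about constant error. The simulations cost $N^\gamma$ rather than a polylogarithmic factor, and the simulation by softmax needs more than logarithmic precision. We do not decide whether softmax is efficient in dimension four. Universality is proved for attention machines; we do not compile their controllers into weights.

Tameness excludes oscillating activations and intermediate growth such as $e^{\log^2x}$. For smooth activations of intermediate growth, the proof of the softmax upper bounds still applies, but we do not prove the converse.

## A Proof of Theorem 2.3

**Notation.** Choose a power of two $B=N^{O(1)}$ with $B\ge(N/\varepsilon)^2$ such that every score lies on the grid $B^{-1}\mathbb Z\cap[-B,B]$. Since $\gamma\in(0,1)$ is arbitrary, an overhead of $B^{O(\gamma)}$ suffices. Multiplicative constants may depend on $f,d,C,\gamma$, and $N$ is large.

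For a given query, let $s_-$ and $s_+$ be the smallest and largest scores, and put $\mu=1+|f(s_-)|+|f(s_+)|$. The function $|f|$ is bounded on compact sets and monotone near $\pm\infty$, so $\sup_{[s_-,s_+]}|f|=O(\mu)$. Also $\mu\le2(1+Z)$. It therefore suffices to approximate $f$ within $O(\mu/B)$ at the grid points of $[s_-,s_+]$.

**Polynomial multipliers.** Let $P$ be a polynomial of constant degree. Expanding $P(s_j)$ in monomials of $k_j$ shows that the single $g$-query $(aq,ac+t)$ yields

$$\sum_jP(s_j)\,g(as_j+t)\,v_j.\tag{2}$$

If the coefficients of $P$ and the numbers $g(as_j+t)$ are polynomially bounded, logarithmic precision gives (2) to any inverse-polynomial error.

### A.1 Derivative Estimates

Write $\Delta_\delta^mu(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi u(x+i\delta)$. If $u$ is $C^m$ on $[x,x+m\delta]$, this equals $\delta^mu^{(m)}(\xi)$ for some $\xi$ in that interval.

Suppose $|u^{(p)}|$ is monotone on $[x-r,x+r]$. On one half of the interval it is at least $|u^{(p)}(x)|$. Taking the $p$th difference with step $r/p$ on that half gives

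$$r^p|u^{(p)}(x)|\le(2p)^p\sup_{[x-r,\,x+r]}|u|.\tag{3}$$

**Lemma A.1 (Cauchy estimates).** *Let $f$ be tame, and let $\Sigma$ consist of its breakpoints and $0$. For each $p\ge1$ there is $C_p$ such that (1) holds*

*(i) whenever $0<2r\le\operatorname{dist}(x,\Sigma)$;*

*(ii) for all $x$ and $r>0$, if $f$ is in the softmax class.*

*Proof.* (i) If $|x|$ is large, or $x$ is close to $\Sigma$, then $|f^{(p)}|$ is monotone on $[x-r,x+r]$ and (3) applies. The remaining $x$ form a compact set on which $f^{(p)}$ is bounded. On that set $r\le|x|/2$ is bounded too.

(ii) Here $\Sigma=\{0\}$. By reflection, assume exponential growth at $+\infty$. If $r\le4|x|$, apply (i) with radius $r/8$.

Otherwise $[x-r,x+r]$ contains $[-3r/4,3r/4]$. Since $|f^{(p)}|$ is continuous, and monotone near $\pm\infty$,

$$|f^{(p)}(x)|\le O(1)+|f^{(p)}(r/4)|+|f^{(p)}(-r/4)|.$$

Multiply by $r^p$. Part (i) with radius $r/8$ bounds the last two terms. The first is bounded because $r^p=O(1+|f(3r/4)|)$. □

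### A.2 The Step Simulates Every Activation

**Proposition A.2.** *The step simulates every tame $f$.*

*Proof.* Find $s_-$ and $s_+$ by binary search, using the all-ones channel. Put $\Sigma'=\Sigma\cup\{s_-,s_+\}$ and $\eta=B^{-\gamma}$.

The $O(1)$ grid points within distance $2/B$ of $\Sigma'$ form singleton pieces. A geometric mesh cuts the rest of $[s_-,s_+]$ into $O(\eta^{-1}\log B)$ disjoint intervals $I$ with $|I|\le\eta\operatorname{dist}(I,\Sigma')$. Shrink each interval so that its endpoints are grid points.

On a singleton, evaluate $f$. On any other piece, interpolate $f$ at $p=\lceil1/\gamma\rceil+1$ equally spaced points. Lemma A.1(i), with $r=\operatorname{dist}(I,\Sigma')/2$, bounds the error by $O(\eta^p\mu)=O(\mu/B)$. After division by $\mu$, the interpolant has polynomially bounded coefficients. The indicator of a piece is a difference of two steps, so (2) applies. □

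### A.3 The Softmax Class

**Proposition A.3.** *High-precision softmax simulates every $f$ in the softmax class.*

*Proof.* Query the nonnegative scores $B^2(s_j+B)$. The resulting total weight $Z'$ satisfies $0\le B^{-2}\ln Z'-B-s_+\le B^{-2}\ln N$, so rounding gives $s_+$. We find $s_-$ in the same way. Let $\ell=s_+-s_-$. If $\ell=0$, a running sum answers the query.

Fix an integer $p\ge2/\gamma$. Choose a piecewise polynomial $C^p$ function $\theta$ that equals $1$ on $(-\infty,1/3]$, vanishes on $[2/3,\infty)$, and satisfies $\theta(t)+\theta(1-t)=1$. Then

$$f(s)=f(s)\,\theta\Big(\frac{s_+-s}{\ell}\Big)+f(s)\,\theta\Big(\frac{s-s_-}{\ell}\Big).$$

By symmetry we treat the first term. For $u\ge0$, put $G(u)=f(s_+-u)\,\theta(u/\ell)/\mu$. If $0<u\le2\ell/3$, the interval of radius $u/2$ about $s_+-u$ lies in $[s_-,s_+]$. Lemma A.1(ii) and the product rule give

$$|G^{(i)}(u)|=O(u^{-i})\qquad(u>0,\ 0\le i\le p).\tag{4}$$

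Let $L$ range over the powers of two from $1/B$ to $8B$, and define

$$G_{1/B}(t)=G(0)\,\theta(t),\qquad G_L(t)=G(Lt)\big(\theta(t)-\theta(2t)\big)\quad(L>1/B).$$

Every gap $u=s_+-s_j$ is a multiple of $1/B$ in $[0,2B]$, so $\theta(Bu)=\mathbf 1[u=0]$. Telescoping gives $G(u)=\sum_LG_L(u/L)$.

For $L>1/B$, the function $G_L$ is supported on $[1/6,2/3]$. By (4), all the functions $z\mapsto G_L(-\ln z)$ have uniformly bounded $C^p$ norms on $[0,1]$. Interpolate each at Chebyshev nodes with degree $D=\lceil B^\gamma\rceil$. Jackson's theorem and the logarithmic Lebesgue constant bound the error by $O(D^{-p}\log D)$. Thus, at every gap,

$$G(u)=\sum_L\sum_{n=0}^Da_{L,n}\,e^{-nu/L}+O(1/B).$$

The interpolants are bounded on $[0,1]$, so $|a_{L,n}|\le2^{O(D)}$. These coefficients can be computed in time $\mathrm{poly}(D,\log B)$. Each exponential is one softmax query whose scores $n(s_j-s_+)/L$ are nonpositive. Its total weight is at most $N$, so tolerance $2^{-O(D)}$ suffices. □

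**Proposition A.4.** *Every exponential tame $f$ simulates softmax with one query per query.*

*Proof.* Reflect and negate so that $e^{x^\sigma}\le f(x)\le e^{x^K}$ for large $x$, with $\sigma\in(0,1)$ rational and $K$ an integer. Eventually $f'>0$, and we set $w=f/f'=1/(\ln f)'$. We claim that, for large $x$,

$$x^{-K}\le w(x)\le x^{1-\sigma/2}.$$

By o-minimality, each inequality eventually holds or eventually fails. Failure of the first gives $\ln f=\Omega(x^{K+1})$, and failure of the second gives $\ln f=O(x^{\sigma/2})$. Both contradict the growth bounds. Applying (3) to $w$ with $r=x/2$ now gives $|w'(x)|=O(x^{-\sigma/2})$.

Take an integer $X=B^{O(1)}$ with $X^{\sigma/2}\ge B^3$. On the interval $|x-X|\le2Bw(X)$, which lies in $[X/2,3X/2]$, we have $w(x)=w(X)(1+O(B^{-2}))$. A difference quotient of $\ln f$ gives an $O(\log B)$-bit number $\tilde w=w(X)(1+O(B^{-2}))$. Integrating $1/w$, we obtain

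$$\frac{f(X+s\tilde w)}{f(X)}=e^s\big(1+O(1/B)\big)\qquad(|s|\le B).$$

Query $(\tilde wq,\,X+\tilde wc)$ and divide the answer by $f(X)\ge1$. □

### A.4 Extracting a Bump

In the next lemma, it is essential that $\beta$ does not depend on $p$.

**Lemma A.5 (Bump).** *Let $f$ be in the ReLU class. There is $\beta\ge2$ such that, for every integer $p>\beta$ and every sufficiently large power of two $R$, some $C^p$ function $h$ supported on $[-2R,2R]$ has the following properties.*

*(i) $|h^{(i)}(x)|=O((1+|x|)^{-p})$ for $0\le i\le p$, uniformly in $R$.*

*(ii) $\max_{|x|\le R}|h(x)|\ge R^{-\beta}$.*

*(iii) For $|x|\le R$,*

$$h(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi(x+i)^n\,f\big(x_0+\delta(x+i)\big).\tag{5}$$

*Here $m,n,x_0$ are independent of $R$, the number $\delta\in[R^{-2},1]$ is a power of two, and all values of $f$ in (5) are $R^{O(1)}$. Rounding $x_0$ to $O(\log R)$ bits preserves (5) up to any prescribed inverse-polynomial error.*

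*Proof.* Let $h_0$ denote the right side of (5). It suffices to prove (i) on $[-2R,2R]$ and (ii) for $h_0$. We then multiply $h_0$ by a smooth cutoff at scale $R$ that equals one on $[-R,R]$.

**Case 1: $f$ is smooth.** Then $f$ is not a polynomial, and $|f(x)|=O((1+|x|)^K)$ for an integer $K$. Lemma A.1(i) gives $|f^{(i)}(x)|=O((1+|x|)^{K-i})$ for each $i$.

Take $x_0=0$, $n=0$ and $m=K+p$. Since $f^{(m)}\not\equiv0$, some fixed small $\delta$ has $\Delta_\delta^mf\not\equiv0$. Then $h_0$ is a nonzero function independent of $R$, so (ii) holds with $\beta=2$. Moreover $h_0^{(i)}(x)=\delta^{m+i}f^{(m+i)}(\xi)$ for some $\xi\in[\delta x,\delta(x+m)]$, which gives (i).

**Case 2: $f$ is not smooth.** Choose a breakpoint $x_0$ and an integer $p_0\ge0$ such that $f$ is not $C^{p_0}$ near $x_0$. Set

$$\beta=2p_0+2,\qquad n=p+1,\qquad m=n+p,\qquad\delta=R^{-2},\qquad F(z)=z^nf(x_0+z).$$

Then $h_0(x)=\delta^{-n}\Delta_\delta^mF(\delta x)$. For a small fixed $\rho>0$, Lemma A.1(i) gives

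$$|F^{(i)}(z)|=O(|z|^{n-i})\qquad(0<|z|\le2\rho)$$

for each $i$. In particular, $F$ is $C^p$ near zero.

For $|x|\le2m$, this bound directly gives $h_0^{(i)}(x)=O(1)$ for $i\le p$. For $2m<|x|\le\rho/\delta$, the difference avoids zero, so

$$|h_0^{(i)}(x)|=\delta^{m+i-n}|F^{(m+i)}(\xi)|=O(|x|^{n-m-i})=O(|x|^{-p}).$$

Hence (i) holds throughout $|x|\le\rho/\delta$. Changing $x_0$ by a small amount $e$ changes (5) by $O(|e|\delta^{-n})$, because $F$ is Lipschitz and $f$ is locally bounded.

For (ii), consider $\omega(t)=\sup_{|z|\le\rho}|\Delta_t^mF(z)|$ and put $a=n+p_0+1$. We claim that $\omega(t)\ge t^a$ for all small $t>0$. If not, o-minimality gives $\omega(t)<t^a$ for all small $t$.

In that event, take a smooth probability density $\chi$ supported on $[1/2,1]$ and define

$$T_tF(z)=F(z)-(-1)^m\int\Delta_{ty}^mF(z)\,\chi(y)\,dy.$$

The terms in $F(z)$ cancel. Thus $T_t$ is convolution with a fixed smooth, compactly supported kernel rescaled to width $t$. Also $T_tF-F=O(t^a)$ on $[-\rho,\rho]$. Since convolutions commute,

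$$T_t^2F-T_{t/2}^2F=(T_t+T_{t/2})(T_tF-T_{t/2}F).$$

The $i$th derivative of this function is $O(t^{a-i})$ on $[-\rho/2,\rho/2]$. Summing over dyadic $t$, and using $T_t^2F\to F$, shows that $F$ is $C^{n+p_0}$ near zero.

Since $F(z)=O(|z|^n)$, Taylor's formula now gives

$$f(x_0+z)=\frac1{(n-1)!}\int_0^1(1-y)^{n-1}F^{(n)}(yz)\,dy\qquad(z\ne0).$$

The right side is $C^{p_0}$, and the identity extends to $z=0$ by one-sided continuity. This contradicts the choice of $p_0$ and proves the claim.

Consequently $\max_{|x|\le\rho/\delta}|h_0(x)|\ge\delta^{p_0+1}=R^{-\beta}$. For $|x|>R$, the decay bound gives $|h_0(x)|=O(R^{-p})<R^{-\beta}$. The maximum is therefore attained in $[-R,R]$. □

### A.5 From the Bump to the Step

**Proposition A.6.** *Every $f$ in the ReLU class simulates the step.*

*Proof.* Put $x=s+1/(2B)$. On the grid, $\mathbf 1[s\ge0]=(1+\operatorname{sign}x)/2$ and $1/(2B)\le|x|\le2B$. A running sum handles the constant term, so it suffices to approximate $\operatorname{sign}x$ on this range.

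Let $\eta$ be the largest power of two not exceeding $B^{-\gamma}$. Apply Lemma A.5 with $R=B^4$ and an integer $p>\beta$ satisfying

$$\gamma(p-1)\ge4(3\beta+1)+2.\tag{6}$$

**An exact formula.** Define

$$\varphi(u)=\int h(t)h(t+u)\,dt,\qquad\psi(u)=-\varphi'(u)=\int h'(t)h(t+u)\,dt.$$

The function $\varphi$ is even, so $\psi$ is odd. Hence, for $x\ne0$,

$$\int_{-\infty}^\infty\psi(xe^y)\,dy=\kappa\operatorname{sign}x,\qquad\text{where }\ \kappa=\int_0^\infty\frac{\psi(u)}u\,du.\tag{7}$$

Integration by parts gives

$$\kappa=\int_0^\infty\frac{\varphi(0)-\varphi(u)}{u^2}\,du=\frac12\int_0^\infty\frac{\|h(\cdot+u)-h\|_2^2}{u^2}\,du.$$

For $u>4R$ the two translates have disjoint supports, so $\kappa\ge\|h\|_2^2/(4R)$. Since $h'=O(1)$, property (ii) implies that $|h|\ge R^{-\beta}/2$ on an interval of length $\Omega(R^{-\beta})$. Therefore

$$\kappa=\Omega(R^{-3\beta-1}).\tag{8}$$

**Quadrature.** We use a standard consequence of the Euler–Maclaurin formula. If $U$ is $C^j$, with $j\ge2$ and $U,\dots,U^{(j)}$ integrable, then for every offset $y_0$,

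$$\Big|\eta\sum_{y\in y_0+\eta\mathbb Z}U(y)-\int U\Big|=O\big(\eta^j\|U^{(j)}\|_1\big).$$

By (i), $|\psi^{(i)}(u)|=O((1+|u|)^{-p})$ for $i\le p$. Oddness also gives $\psi(u)=O(|u|)$. Thus $y\mapsto\psi(e^y)$ and its first $p-1$ derivatives are $O(e^{-|y|})$. Replacing the integral in (7) by its Riemann sum over $\eta\mathbb Z$ costs $O(\eta^{p-1})$, uniformly in $x$.

Keep only those $y$ with $\eta^p/B\le e^y\le B/\eta$. Every discarded term has $|x|e^y\le2\eta^p$ or $|x|e^y\ge1/(2\eta)$, so their total contribution is $O(\eta^p)$.

Next, replace the integral defining $\psi(u)$ by its Riemann sum over $t\in\eta\mathbb Z$ with $|t|\le1/\eta$. By (i), both the quadrature error and the truncation error are $O(\eta^{p-1})$, uniformly in $u$. The retained values of $y$ have total quadrature weight $O(\log B)$. Altogether,

$$S(x):=\eta^2\sum_y\sum_th'(t)\,h(xe^y+t)=\kappa\operatorname{sign}x+O(\eta^{p-1}\log B).$$

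By (6) and (8), $S(x)/S(1)=\operatorname{sign}x+O(1/B)$.

**Implementation.** The sum has $O(\eta^{-3}\log B)$ terms, and every argument of $h$ has magnitude at most $(2B^2+1)/\eta\le R$. Formula (5) therefore turns each term into $m+1$ queries of the form (2).

All coefficients, including $1/S(1)$, are polynomially bounded. Since $h$ and $h'$ are Lipschitz, we may round each $e^y$ to $O(\log B)$ bits and compute $h'(t)$ by a difference quotient of (5). This adds error $O(1/B)$. □

### A.6 Completing the Proof

**Lemma A.7 (Small state).** *For $b\ge\log N$, a 1D softmax head with $O(\log N)$-bit inputs and error $2^{-b}$ can be maintained online in $\mathrm{poly}(b)$ bits.*

*Proof.* For each of $O(\log N)$ dyadic scales $L$, cut the line into cells of length $L$. Keep exact value-weighted moments of degree $O(b)$ for the $O(b)$ cells nearest the current largest and smallest keys. The extremes only move outward, so a discarded cell is never needed again.

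For $q\ne0$, use the scale with $1/2<|q|L\le1$. With sufficiently large constants, the discarded keys contribute at most $2^{-b-1}Z$. Taylor expansion within the retained cells has relative error at most $2^{-b-1}$. A running sum handles $q=0$. □

*Proof of Theorem 2.3.* For a polynomial $f$, the moments of the keys up to degree $\deg f$, weighted by the values, determine the head. They occupy $O(\log N)$ bits. Propositions A.3 and A.4 prove part 2. Propositions A.2 and A.6, with transitivity, prove part 3.

For distinctness, insert $n$ arbitrary bits as values. A 2D softmax head with keys $(2j,-j^2)$ recovers bit $a$ from the scores $-B(a-j)^2$. Any implementation of it therefore needs $n$ bits of state, so no polynomial simulates it.

A ReLU head with keys $(j,0,\dots,0)$ also recovers every bit, through a second difference in the bias. On these keys, a simulation by high-precision softmax would have $N^{O(\gamma)}$ bits of state by Lemma A.7. This is impossible for small $\gamma$. □

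## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3.2

We use the following algorithms.

- Tzamos et al. (2026, Theorem 2.1 and equations (1)–(2)) approximate the 2D softmax numerator and denominator online, within $\varepsilon Z$. Each operation takes amortized $\operatorname{polylog}(N/\varepsilon)$ real-arithmetic steps.
- Huang and Chen (2026, Theorem 1.1 and §5) compute the maximum scores and the shifted softmax sums in batch. For fixed $d\ge2$, their expected time is $N^{2-2/(\lfloor d/2\rfloor+1)}$ times a polynomial in the number of bits per input and in $\log(N/\varepsilon)$.
- Batch halfspace range searching takes time $O(N^{2-2/(d+1)+\gamma})$ (see Agarwal and Erickson, 1999). For $d=1$, a balanced search tree handles it online with $O(\log N)$ steps per operation.

Propositions A.3 and A.2 transfer these bounds, proving parts 1 and 2.

For integer data, the number of points on the line $\langle q,k\rangle+c=0$ is the difference of two step queries, with biases $c$ and $c-1$. By Proposition A.6, an efficient 2D head in the ReLU class would refute Hypothesis 3.1.

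The activation $e^{-x^2}$ is in the ReLU class. Its 2D head is a softmax head on the lifted keys $(k_1,k_2,k_1^2,k_1k_2,k_2^2)$. Proposition A.4 extends this hardness to the whole softmax class in dimension five. Padding keys with zeros handles larger $d$. □

### B.2 Exact Matches, Block Cost and Universality

Let $f$ be in the ReLU class, and apply Lemma A.5 with $R=B^4$ and $p>4\beta+4$. Choose an $O(\log B)$-bit point $x_*$ with $|h(x_*)|\ge R^{-\beta}/2$. The decay bound forces $|x_*|\le B/2$. For every integer $s$ with $|s|\le B$, it follows that

$$\Big|\frac{h(x_*+Bs)}{h(x_*)}-\mathbf 1[s=0]\Big|=O(B^{4\beta-p})\le B^{-3}.\tag{9}$$

By (5), this exact-match test takes $m+1=O(1)$ queries.

*Proof of Proposition 3.3.* Let $n$ be a cube. Take the integer points in $[1,n^{1/3}]\times[1,2n^{2/3}]$ and the lines $y=ax+b$ with integers $1\le a\le n^{1/3}$ and $1\le b\le n^{2/3}$. They have $n^{4/3}$ incidences. Use the points as keys. For each line, issue the $m+1$ queries of (9).

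Suppose this instance has block cost $t$. Restrict its partition to each of the $m+1$ groups of queries and take the common refinement. This partitions the line–point pairs into rectangles, with every line and every point meeting at most $t^{m+1}$ of them.

The polynomial multipliers in (5) form matrices of constant rank. For a sufficiently large precision constant, the incidence matrix is therefore within $1/(2n)$, entrywise, of a matrix of rank $O(t)$ on each rectangle.

Consider a rectangle with $r$ rows, $r'$ columns and more than $D(r+r')$ incidences. Its incidence graph has a subgraph of minimum degree greater than $D$. Choose $D$ lines in this subgraph. Two lines share at most one point, so each chosen line has a point that lies on none of the others. This gives a $D\times D$ identity submatrix, which stays nonsingular under the perturbation. Hence $D=O(t)$.

Summing over rectangles gives $n^{4/3}=O(t^{m+2}n)$, so $t=n^{\Omega(1)}$. □

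*Proof of Theorem 3.5.* The controller holds the RAM's registers. Take $B$ larger than twice the largest word. Represent memory by records $(a_j,v_j)$ such that the content of address $a$ is $B\sum_{j:a_j=a}v_j$. A write first reads the old content and then inserts the difference divided by $B$. The input is loaded in the same way.

In the ReLU class, store the 1D keys $a_j$ and read by (9) with $s=a_j-a$. In the softmax class, store the keys $(2a_j,-a_j^2)$ and apply Proposition A.4 to the scores $-B(a-a_j)^2$. In both cases, $O(1)$ queries give the sum within $1/(3B)$, and rounding makes the read exact.

In the remaining cases, every head has a valid implementation in $N^{O(\gamma)}$ bits. This follows from running sums for polynomials, and from Proposition A.3 and Lemma A.7 for the 1D softmax class. If $N=n^{O(1)}$ and $\gamma$ is small, the whole machine has fewer than $n$ bits of state. Two different $n$-bit strings then lead to the same state, and the machine fails on an index where they differ. □

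### B.3 Proof of Theorem 4.1

The activation $g(x)=x_+^\nu$ is in the ReLU class. It suffices to reduce entmax and $g$-heads to each other with $O(\log N)$ queries per query.

**Entmax from $g$.** Bisect on $\tau$ until the total weight is within $\varepsilon/2$ of one. Hölder continuity bounds the number of steps by $O(\log N)$. All weights move in the same direction with $\tau$, so their $\ell_1$ error equals the error in their sum.

**$g$ from entmax.** A running sum handles $q=0$. Insert $2d$ dummy keys $\pm De_i$, each with its own indicator channel and zero in the other channels. Choose $D=N^{O(1)}$ so large that, for every query with $q\ne0$, the largest score $s_0$ belongs to a dummy and is at least one.

For $\lambda>0$, the entmax query $\lambda q$ has weights $\lambda^\nu(s_j-t)_+^\nu$, where $t<s_0$ solves

$$1/\lambda=\Phi(t):=\Big(\sum_j(s_j-t)_+^\nu\Big)^{1/\nu}.$$

The top dummy has weight at least $1/(N+2d)$, so its channel reveals $t$ to any inverse-polynomial accuracy. Away from finitely many points,

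$$-\Phi'(t)=\sum_{s_j>t}\Big(\frac{s_j-t}{\Phi(t)}\Big)^{\nu-1}\ge\sum_{s_j>t}\Big(\frac{s_j-t}{\Phi(t)}\Big)^{\nu}=1.$$

Thus $t$ is a monotone, 1-Lipschitz function of $1/\lambda$. Since $1\le\Phi(0)\le N^{O(1)}$, bisection on $\lambda$ makes $|t|$ as small as any inverse polynomial in $O(\log N)$ steps. Dividing the output by $\lambda^\nu$ then answers the $g$-query, by Hölder continuity. □

### B.4 Heads That Return Only the Ratio

Let $f\ge0$, and suppose an algorithm returns only $Y/Z$, with arbitrary output when $Z=0$. Keep one such head for each dyadic block of positions of length at least $N^\gamma$. Give it an extra channel marking the left half of the block.

Starting at the root, estimate the fraction of the weight in each half and descend to the half with the larger estimate. At the bottom, sum the $O(N^\gamma)$ weights directly. Dividing by the product of the estimated fractions, each clipped to $[1/2,1]$, gives $Z$ with error $O(\varepsilon\log N)(1+Z)$. This is also correct when $Z=0$. The root's ratio then gives $Y$.

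The heads receive $O(N\log N)$ operations in total. Padding each to at least $N^\gamma$ operations keeps its precision logarithmic. The running-time exponent is therefore unchanged. □
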